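# TRACKING A SMOOTH FAULT LINE AT LOCALLY MINIMAX SAMPLING COST

Claude

*Autonomous unpublished manuscript*

How many noisy responses must be read in order to follow a fault line to within $h^2$, with probability $1-\alpha$? We consider a line that crosses a rectangle transversally and whose curvature has a known bound. Given a starting point and direction, and a sufficiently dense design, a tracking algorithm is shown to need at most $\{J+o_p(1)\}h^{-1}\log\{1/(\alpha h)\}$ responses as $h\to0$. The error distribution may be unknown and need have no moments. The constant $J$ is an integral along the line, defined through an extremal problem and bounded explicitly to within a factor $\sqrt2$. If the curvature is continuous, the likelihood ratio is regular and $\alpha\to0$, then no sequential procedure has a smaller constant in the local minimax sense, even if it knows the response distributions and chooses its own design. With fixed tuning, the algorithm attains the uniform rates $(\nu^{-1}\log\nu)^{2/3}$ and $\nu^{-1/2}$ on Poisson and lattice designs of intensity $\nu$.

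*AMS subject classifications.* Primary 62G07; secondary 62L05, 62C20.

*Key words and phrases.* Active learning, boundary estimation, exact constant, Kullback–Leibler divergence, sequential design, tracking.

## 1. Introduction

Tracking algorithms estimate a fault line in a response surface by following it from a starting point, and so examine only part of the data. Hall and Rau (2000) treated a line with two bounded derivatives, and errors with a moment generating function. They proved that a least-squares tracker with bandwidth $h$ stays within $O(h^2)$ of the line and stops after $O(h^{-2})$ steps. Their theorem requires $\nu h^3/(\log\nu)^2\to\infty$ for a Poisson design of intensity $\nu$, and $\nu h^4\to\infty$ for a lattice. The tracker uses every response within $h$ of its path, of order $\nu h$ responses in all. Tracking has since been extended to local likelihood by Hall, Peng and Rau (2001), and to corners and vertices by Cheng and Hall (2006) and Hall, Qiu and Rau (2008).

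In this paper we find the number of responses that tracking requires, including its leading constant. We keep the starting hypothesis of Hall and Rau, and suppose that the line meets the boundary of the region only at its ends, nontangentially. Our algorithm has error at most $h^2$, takes $o(h^{-1})$ steps and needs no moment condition. It works throughout their range of $h$, and in the Poisson case it needs only $\nu h^3/\log\nu\to\infty$. Given a bound on curvature, and a permitted failure probability $\alpha$, it reads at most

$$\{J+o_p(1)\}\,h^{-1}\log\{1/(\alpha h)\}$$

responses. Our main point is that $J$ cannot be reduced, in the local minimax sense, by any sequential procedure. For this lower bound we assume continuous curvature, a regular likelihood ratio and $\alpha\to0$.

The rates of convergence themselves are not new. Minimax rates for designs fixed in advance are given by Korostelev and Tsybakov (1993); see Kim and Ohn (2026) for recent work. The closest results to ours concern sequential designs, where $n$ responses give error $n^{-2}$, up to logarithmic factors, for a twice differentiable boundary. See Korostelev (1999), Kim and Korostelev (2000), Hall and Molchanov (2003) and Castro and Nowak (2008). Locatelli, Carpentier and Kpotufe (2018) obtain uniform error $O\{(n^{-1}\log^3n)^2\}$ for binary responses without knowing the smoothness. To our knowledge the optimal constant has not been determined before. Under the conditions of our lower bound, and if $J>0$, the locally minimax uniform error is asymptotic to $(Jn^{-1}\log n)^2$.

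Several of our ideas are borrowed. Allocating observations so that every wrong answer faces enough Kullback–Leibler information goes back to Chernoff (1959), and basing the allocation on a cheap pilot to Kiefer and Sacks (1963). Garivier and Kaufmann (2016) and Degenne and Koolen (2019) found exact constants for finitely many sampling sites as $\alpha\to0$. The latter allow several correct answers and use mixtures of alternatives, as we do. Zhao (2026) has an exact constant for Lipschitz optimization, with the limit in $\alpha$ taken first. Here $\alpha$ may decrease arbitrarily slowly relative to $h$. Line searches followed by interpolation are used by Castro and Nowak (2008), and variational estimates of divergences by Nguyen, Wainwright and Jordan (2010). Our midpoint rule is the usual one of optimal recovery.

The algorithm is defined in Section 2. Section 3 states the results, and Section 4 proves them.

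## 2. Methodology

Let $\mathscr C=\{c(s):0\le s\le l\}$ be a simple curve, parametrized by arc length, running from the left side of a compact rectangle $\mathscr R$ to the right side. Let $\mathscr R_+$ be the part of $\mathscr R\setminus\mathscr C$ to the left of the direction of travel, and put $\mathscr R_-=\mathscr R\setminus\mathscr R_+$.

The design is a known finite subset of $\mathscr R$, on which we condition. Responses are independent, and the response at $z\in\mathscr R_\pm$ has distribution $F_\pm(z)$. The families $F_+$ and $F_-$ are defined throughout $\mathscr R$ and are unknown. In the regression model, $F_\pm(z)$ is the law of $f_\pm(z)+\varepsilon$. We write $N$ for the number of responses read.

The algorithm is given $h>0$, $\alpha\in(0,1)$, a curvature bound $\kappa>0$ and an integer $m\ge4$. Put

$$L=\log\frac1{\alpha h},\qquad \delta=m^{-1/8},\qquad \gamma=m^{-2},\qquad \kappa_m=\kappa+m^{-1},\qquad n_0=\lceil m^{1/2}L\rceil .$$

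Enumerate, starting with zero, the bounded continuous piecewise linear functions $\phi$ on $\mathbb R$ that have finitely many knots, all rational, and rational values there. Let $\Phi_m$ consist of those among the first $m$ that have $\sup|\phi|\le\log\log m$ and Lipschitz constant at most $m$.

Each step works in a *frame*, consisting of an origin $O$ and a unit vector $\theta$, with left normal $\theta^\perp$. The coordinates $(x,y)$ denote the point

$$O+hx\,\theta+h^2y\,\theta^\perp. \tag{2.1}$$

The *nodes* are $x_j=j/m$, for $0\le j\le m^2$. The *probe* at $(x,y)$ is the set $[x,x+m^{-6}]\times[y,y+m^{-6}]$. To read $n$ responses there means to take its first $n$ unread design points, in a fixed ordering. The run is abandoned if there are too few. A step has five stages.

(a) *Calibration.* Read $n_0$ responses at each of $(0,\pm m^4)$, and let $\widehat E_\pm$ denote the two sample averages. Let $\phi_\pm$ maximize $\widehat E_\pm\phi-\log\widehat E_\mp e^\phi$ over $\Phi_m$, with maximum $\widehat D_\pm$. Put

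$$\psi_\pm=\phi_\pm-\log\widehat E_\mp e^{\phi_\pm}-\delta,\qquad \widehat K_\pm=\max(\widehat D_\pm-3\delta,\ \delta).$$

(b) *Pilot.* A *bisection of size $n$* at $x$ starts from the interval $[-m^4,m^4]$. It reads $n$ responses at $(x,y)$, where $y$ is the midpoint of the current interval. It keeps the lower half if the average of $\psi_+$ exceeds $\widehat K_+/2$, and the upper half otherwise. When the length is at most $m^{-3}$ it returns the midpoint. Let $p_j$ be the result of a bisection of size $m$ at $x_j$.

(c) *Allocation.* Call a vector $G=(G_j)$ a *candidate* if $|G_{j-1}-2G_j+G_{j+1}|\le\kappa_mm^{-2}$ at all interior nodes. Given weights $w_j^\pm\in[0,1]$, a candidate *survives* if

$$W(G)=\sum_j\{w_j^+I(G_j\ge p_j+2\gamma)+w_j^-I(G_j\le p_j-2\gamma)\}<1 .$$

The weights are *sufficient* if any two survivors differ by at most $2-2/m$ in every coordinate. Choose sufficient weights that minimize the *price*

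$$\sum_j\big(w_j^+/\widehat K_++w_j^-/\widehat K_-\big). \tag{2.2}$$

The minimum exists. Indeed, unit weights are sufficient, and sufficiency amounts to finitely many conditions of the form $\max\{W(G),W(G')\}\ge1$.

(d) *Verification.* For each $j$ and each sign, read $\lceil w_j^\pm L/\widehat K_\pm\rceil+m$ responses at $(x_j,p_j\pm\gamma)$. The probe *passes* if the sum of $\psi_\pm$ over these responses is at least $w_j^\pm L$.

(e) *Output.* If all probes pass, let $\hat g_j$ be the midpoint of the range of $G_j$ over survivors, or $p_j$ if there are none. Otherwise obtain every $\hat g_j$ by a bisection of size $n_0$.

The points $(x_j,\hat g_j)$ are appended, in order, to a polygon $\widehat{\mathscr C}$. The last of them is the next origin, and the direction from the first to the last is the next $\theta$. The algorithm stops when the origin is within $3mh$ of the right side of $\mathscr R$.

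## 3. Theoretical properties

Let $\beta(F,G)$ be the supremum of $|\int\phi\,d(F-G)|$ over functions bounded by 1 with Lipschitz constant at most 1. Our condition on the responses is the following.

$(\mathrm C_{\rm rs})$ The maps $z\mapsto F_\pm(z)$ are Lipschitz continuous on $\mathscr R$ in the metric $\beta$.

For $0<\rho<1$, let $\Sigma(\kappa,\rho)$ be the class of curves as in Section 2 for which $c'$ is Lipschitz, the signed curvature $k$ (positive for left turns) satisfies $|k|\le\kappa$ almost everywhere, and, for all $r$ and $s$,

$$\|c(r)-c(s)\|\ge\rho|r-s|,\qquad \operatorname{dist}\{c(s),\partial\mathscr R\}\ge\rho\min(s,l-s),\qquad \beta\{F_+(c(s)),F_-(c(s))\}\ge\rho .$$

We write $\mathscr C_h\to\mathscr C$ if the lengths converge and, on the common parameter interval, $\sup\|c_h-c\|\to0$ and $\int|k_h-k|\to0$. The conditions on the start and on the design are as follows.

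$(\mathrm C_{\rm st})$ The first frame is nonrandom, and $\|O-c(s_0)\|\le h^2/\rho$ and $\|\theta-c'(s_0)\|\le h/\rho$ for some $s_0\in[h,h/\rho]$.

$(\mathrm C_{\rm des})$ Every rectangle in $\mathscr R$ with sides $m^{-6}h$ and $m^{-6}h^2$, in any orientation, contains at least $m^5L$ design points.

An estimate $\widehat{\mathscr C}$ is *accurate* if each of its points is within $h^2$ of $\mathscr C$, and each $c(s)$ with $h^{1/2}\le s\le l-h^{1/2}$ is within $h^2$ of $\widehat{\mathscr C}$.

Next we define the constant. For $a,b\ge0$, let $\mathscr U_R(a,b)$ be the set of functions $u$ on $\mathbb R$ that vanish outside $[0,R]$, have a Lipschitz derivative and satisfy $-a\le u''\le b$ almost everywhere. For a pair $\mu=(\mu_+,\mu_-)$ of finite measures on $[0,R]$, put

$$\langle\mu,u\rangle=\mu_+\{u>0\}+\mu_-\{u<0\}.$$

Call $\mu$ a *certificate* for $\mathscr U_R(a,b)$ if $\sup|u-v|\le2$ for all members $u,v$ with $\langle\mu,u\rangle<1$ and $\langle\mu,v\rangle<1$. Given $q=(q_+,q_-)\in[0,\infty)^2$, the *price* of $\mu$ is $q_+\mu_+[0,R]+q_-\mu_-[0,R]$. Let $V_R(a,b,q)$ be the infimum of the prices of certificates, and put

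$$\Gamma(a,b,q)=\sup_{R>0}V_R(a,b,q)/R .$$

Let $K_\pm(z)=\mathrm{KL}\{F_\pm(z)\,\|\,F_\mp(z)\}$ be the two Kullback–Leibler divergences. Put $q_\pm(s)=1/K_\pm(c(s))$, with $1/\infty=0$, and define

$$J=J(\mathscr C)=\int_0^l\Gamma\{\kappa+k(s),\ \kappa-k(s),\ q(s)\}\,ds. \tag{3.1}$$

The lower bound applies to every *sequential procedure*. Such a procedure chooses sites anywhere in $\mathscr R$, one at a time, using past responses and possibly randomization. Each choice yields a fresh response, even at a repeated site. After a finite random number $N$ of responses it returns a compact set $\widehat{\mathscr C}$. For the lower bound only, we assume the following.

$(\mathrm C_{\rm lr})$ For $z$ in a neighborhood of $\mathscr C$, the laws $F_+(z)$ and $F_-(z)$ are mutually absolutely continuous, $K_\pm(z)$ are finite and continuous, and the log-likelihood ratio has bounded variance under both laws.

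In regression this holds for normal, logistic, double exponential and Cauchy errors, for example.

**THEOREM.** *Assume $(\mathrm C_{\rm rs})$, and fix $\kappa$ and $\rho$.*

(i) *There are $m_0$ and $h_0>0$, depending only on $\mathscr R,F_\pm,\kappa,\rho$, with the following property. Let $\mathscr C\in\Sigma(\kappa,\rho)$, $h\le h_0$ and $m_0\le m\le\log\log(1/h)$, and assume $(\mathrm C_{\rm st})$ and $(\mathrm C_{\rm des})$. Then with probability at least $1-\alpha$ the estimate is accurate, the algorithm stops within $2l/(mh)$ steps, and $N\le2lm^3L/h$. This remains true if stage* (c) *uses any larger value in place of $\kappa$, including $\infty$.*

(ii) *Let $h\to0$ and $m\to\infty$, with $m\le\log\log(1/h)$ and $\alpha=\alpha(h)$ arbitrary. Suppose the true fault lines $\mathscr C_h\in\Sigma(\kappa,\rho)$ converge to $\mathscr C\in\Sigma(\kappa,\rho)$, and that $(\mathrm C_{\rm st})$ and $(\mathrm C_{\rm des})$ hold. If the algorithm uses the bound $\kappa$, then for every $\eta>0$,*

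$$P[N\le\{J(\mathscr C)+\eta\}L/h]\to1 .$$

(iii) *Let $\mathscr C\in\Sigma(\kappa,\rho)$ have continuous curvature, assume $(\mathrm C_{\rm lr})$, and let $\eta>0$. There are priors $\Pi_h$ on $\Sigma(\kappa,\rho/2)$, under which the fault line coincides with $\mathscr C$ near its ends and converges to $\mathscr C$ in probability as $h\to0$, with the following property. If a sequential procedure is accurate with probability at least $1-\alpha$ under $\Pi_h$, where $\alpha=\alpha(h)\to0$, then under $\Pi_h$,*

$$P[N\le\{J(\mathscr C)-\eta\}L/h]\to0. \tag{3.2}$$

*The procedure may depend on $F_\pm$ and $\mathscr C$. In particular, if it is accurate with probability at least $1-\alpha$ for every line in $\Sigma(\kappa,\rho/2)$, then* (3.2) *holds along some nonrandom sequence $\mathscr C_h\to\mathscr C$ in that class.*

**COROLLARY 1.** *Fix $\mathscr C\in\Sigma(\kappa,\rho)$ and assume $(\mathrm C_{\rm rs})$ and $(\mathrm C_{\rm st})$. Let the design be homogeneous Poisson, or a regular triangular, square or hexagonal lattice, with intensity $\nu\to\infty$ through the integers. Take $\alpha=\nu^{-2}$.*

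(a) *Suppose $h\to0$, with $\nu h^3/\log\nu\to\infty$ in the Poisson case and $\nu h^4\to\infty$ in the lattice case, and let $m\to\infty$ sufficiently slowly. With probability 1, for all large $\nu$, the estimate is accurate and the number of steps is $o(h^{-1})$. If the algorithm uses the bound $\kappa$, then $N\le\{J+o_p(1)\}L/h$.*

(b) *Take $m=m_0$, and $h=C(\nu^{-1}\log\nu)^{1/3}$ or $h=C\nu^{-1/4}$ in the respective cases, with $C$ sufficiently large. With probability 1 the estimate is accurate for all large $\nu$. In the Poisson case the error is $O\{(\nu^{-1}\log\nu)^{2/3}\}$ and $N=O\{\nu^{1/3}(\log\nu)^{2/3}\}$. In the lattice case the error is $O(\nu^{-1/2})$ and $N=O(\nu^{1/4}\log\nu)$.*

**COROLLARY 2.** *Assume the conditions on $F_\pm$ and $\mathscr C$ in part* (iii), *with $J>0$. Suppose at most $n$ sites may be chosen freely, and that a start satisfying $(\mathrm C_{\rm st})$ is supplied. Put $h=\tau Jn^{-1}\log n$, with $\tau>0$ fixed. If $\tau>1$, there is a procedure that is accurate with probability tending to 1 along every sequence in $\Sigma(\kappa,\rho/2)$ converging to $\mathscr C$. If $\tau<1$, there is none.*

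REMARK 3.1 (Size of the constant). We have no closed form for $\Gamma$. However, Lemma 1 below gives $2^{-1/2}J_0\le J\le J_0$, where

$$J_0=\frac14\int_0^l\Big\{\kappa-\frac{k(s)^2}{\kappa}\Big\}^{1/2}\Big\{\frac1{K_+(c(s))}+\frac1{K_-(c(s))}\Big\}\,ds .$$

For $N(0,\sigma^2)$ errors and a jump of size $\Delta(s)$, this is $J_0=\sigma^2\int(\kappa-k^2/\kappa)^{1/2}\Delta^{-2}\,ds$. Arcs whose curvature is close to the bound are cheap, because a competing curve cannot leave such an arc and rejoin it quickly.

REMARK 3.2 (Comparison of conditions). In Hall and Rau (2000), the surface has bounded first derivatives on each side and a jump bounded away from zero. Suppose in addition that the line meets $\partial\mathscr R$ only at its ends, nontangentially. Then the two parts of the surface have Lipschitz extensions $f_\pm$. For any error distribution, $(\mathrm C_{\rm rs})$ holds and $\mathscr C\in\Sigma(\kappa,\rho)$ for some $\kappa,\rho$. By the last sentence of part (i), the accuracy and step count in Corollary 1(a) need no knowledge of these constants. Our tracker stops within $3mh$ of the right side, whereas theirs stops within $h$.

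REMARK 3.3 (Estimated starting values). Condition $(\mathrm C_{\rm st})$ has the tolerances used by Hall and Rau. Suppose starting values are computed from the data and meet these tolerances at a nonrandom $s_0$. Round them to grids of mesh $h^2$ and $h$. Only boundedly many frames can result, and each satisfies $(\mathrm C_{\rm st})$ with a smaller $\rho$. A union bound then preserves Corollary 1. Responses used to find a start are not counted in $N$.

REMARK 3.4 (Scope). Part (iii) is a local minimax statement, and asserts no lower bound at the single curve $\mathscr C$. The results are asymptotic. The powers of $m$ were chosen to simplify the proof, $m_0$ is very large, and the finite optimization in stage (c) grows rapidly with $m$. We make no claim about performance in moderate samples.

## 4. Proof of the theorem

### 4.1. Outline of the argument

In the coordinates (2.1) the permitted error is 1 and curvature is, to first order, a second derivative. The pilot usually locates the line to within $o(1)$ at negligible cost. The expense lies in reducing the chance of error to about $e^{-L}=\alpha h$ in every step.

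Suppose a competing curve differs from the true one by $u$. A response just above the true curve carries information $K_+$ against the competitor where $u>0$, and a response just below carries $K_-$ where $u<0$. Measured in units of $L$, the total information is $\langle\mu,u\rangle$, and the number of responses is the price of $\mu$. Competitors facing less than one unit cannot be excluded, so they must all lie within 1 of a common estimate. This is the definition of a certificate.

For part (ii) we show that certificates withstand discretization. For part (iii) we perturb the line independently, with small probability, in each of order $h^{-1}$ boxes. A procedure that reads too few responses leaves a fixed proportion of these boxes unresolved.

### 4.2. The extremal problem

**LEMMA 1.** *The function $\Gamma$ is nondecreasing in each argument, and for $t>0$,*

$$\Gamma(ta,tb,q)=t^{1/2}\Gamma(a,b,q),\qquad\Gamma(a,b,tq)=t\,\Gamma(a,b,q).$$

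*It is Borel measurable, and continuous where all its arguments are positive. It vanishes if $ab=0$. Otherwise, with $\chi=ab/(a+b)$,*

$$(\chi/16)^{1/2}(q_++q_-)\le\Gamma(a,b,q)\le(\chi/8)^{1/2}(q_++q_-).$$

PROOF. Monotonicity and homogeneity in $q$ are immediate. The map $u\mapsto u(t^{1/2}\,\cdot)$ carries $\mathscr U_R(a,b)$ onto $\mathscr U_{R/\sqrt t}(ta,tb)$, which gives the other identity. If $ab=0$ then $\mathscr U_R(a,b)=\{0\}$.

Let $ab>0$. Suppose $u\in\mathscr U_R(a,b)$ has a positive maximum at $x$, where by symmetry $x\le R/2$. Then $u'(y)\le\min\{by,a(x-y)\}$ on $[0,x]$, so $u(x)\le\chi x^2/2$. Minima are treated by interchanging $a$ and $b$. Hence

$$\sup|u|\le\chi R^2/8. \tag{4.1}$$

Taking $x=R/2$, equality in the bound on $u'$, and reflecting about $x$ gives a nonnegative function attaining (4.1). Likewise there is a nonpositive one.

If $\chi R^2>16$, comparison of these two functions with zero shows that both components of any certificate have mass at least 1. This proves the lower bound.

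For the upper bound put $S=(8/\chi)^{1/2}$, and let $\mu_\pm$ both have density $1/S$. If $\langle\mu,u\rangle<1$, then $\{u\ne0\}$ has length less than $S$. The open set $\{|u|+|u'|>0\}$ differs from it by countably many points, so its components have length less than $S$. Applying (4.1) on each component gives $\sup|u|\le1$. Thus $\mu$ is a certificate.

Finally, finiteness, monotonicity and the two identities imply continuity on each set where specified arguments vanish and the others are positive. This also gives measurability. ∎

The next lemma supplies the alternatives for the lower bound. Random translations are used because a design may concentrate at the points where a fixed alternative changes sign.

**LEMMA 2.** *Let $a,b,q_\pm>0$ and $t>1$, and write $\Gamma=\Gamma(a,b,q)$. There exist $S>0$ and a finite family $\mathscr A$ of probability distributions on $\mathscr U_S(a/t,b/t)$ with the following property. For every pair $\mu$ on $[0,S]$ of price at most $S\Gamma/t^4$, there are $\lambda_1,\lambda_2\in\mathscr A$ such that*

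$$\int\langle\mu,u\rangle\,\lambda_i(du)<1/t,\qquad i=1,2,$$

*and $\sup|u_1-u_2|\ge1+t$ whenever $u_i$ is in the support of $\lambda_i$.*

PROOF. Since $\Gamma(a/t^2,b/t^2,q)=\Gamma/t>\Gamma/t^2$, we may choose $R$ with $V_R(a/t^2,b/t^2,q)>R\Gamma/t^2$. Write $\mathscr U=\mathscr U_R(a/t^2,b/t^2)$. Its members have a common Lipschitz constant. Choose $\epsilon>0$ so small that $S=R+\epsilon\le tR$, and that translation by at most $\epsilon$ changes any member of $t\mathscr U$ by at most $(t-1)/2$.

Given $\mu$ as in the statement, let $\bar\mu_\pm$ have density $t\epsilon^{-1}\mu_\pm[x,x+\epsilon]$ at $x\in[0,R]$. The price of $\bar\mu$ is at most $R\Gamma/t^2$, and the densities are bounded by a constant $B$ not depending on $\mu$.

The set of all pairs of nonnegative densities bounded by $B$, with price at most $R\Gamma/t^2$, is weak-star compact in $L^\infty[0,R]^2$. It contains no certificate for $\mathscr U$. It is therefore covered by the sets

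$$\{\bar\mu:\langle\bar\mu,v_1\rangle<1,\ \langle\bar\mu,v_2\rangle<1\},\qquad v_1,v_2\in\mathscr U,\quad\sup|v_1-v_2|>2 .$$

These sets are weak-star open, so finitely many suffice.

For each $v$ occurring in the finite cover, put in $\mathscr A$ the law $\lambda$ of $tv(\cdot-T)$, where $T$ is uniform on $[0,\epsilon]$. By Fubini's theorem, $\int\langle\mu,u\rangle\,\lambda(du)=\langle\bar\mu,v\rangle/t$. The supports associated with a pair $v_1,v_2$ are at least $2t-(t-1)=1+t$ apart. ∎

### 4.3. Proof of part (i)

Inequalities in this subsection hold for $m\ge m_0$ and $h\le h_0$, with $m_0$ large and $h_0$ small. Note that $m^rh\to0$ and $m^r/L\to0$ for each fixed $r$ as $h\to0$.

We use Hoeffding's (1963) inequality: the average of $n$ independent variables, each confined to an interval of length $d$, exceeds its mean by $x$ with probability at most $\exp(-2nx^2/d^2)$. Each batch of design points is selected using only earlier responses. Given the past, its responses are therefore independent and have their original laws.

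*Geometry of a step.* Call a frame *good* if $O$ is more than $3mh$ from the right side of $\mathscr R$ and, for some $s\in[h,l]$,

$$\|O-c(s)\|\le mh^2,\qquad\|\theta-c'(s)\|\le m^2h .$$

The first frame is good. All probes of a step lie in its *box* $[0,m+1]\times[-2m^4,2m^4]$.

In a good frame, $l-s\ge2mh$. If $|r-s|\le4mh/\rho$ then $\|\theta-c'(r)\|\le2m^2h$. For other $r$ the point $c(r)$ is at least $4mh$ from $c(s)$, and so is outside the box. Within the box, $\mathscr C$ is therefore a graph $y=g(x)$ over $[0,m+1]$, with

$$|g'|\le3m^2,\qquad|g|\le m^4/2,\qquad g''=k\,(1+h^2g'^2)^{3/2},\qquad|g''|\le\kappa_m. \tag{4.2}$$

This arc is at least $\rho h/2$ from $\partial\mathscr R$, and the box is within $3m^4h^2$ of it. So the box lies in $\mathscr R$, with $\mathscr R_+$ above the graph. By (4.2),

$$\text{the probe at }(x,y)\text{ lies in }\mathscr R_\pm\setminus\mathscr C\text{ if }\pm\{y-g(x)\}\ge m^{-3}. \tag{4.3}$$

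Call a step *correct* if $|\hat g_j-g(x_j)|\le1-1/m$ for all $j$. Its polygon then differs from $g$ on $[0,m]$ by at most $1-1/m+\kappa_m/(8m^2)\le1$.

After a correct step, the new origin is within $(1-1/m)h^2$ of the point $Q=(m,g(m))$. The new direction is within $(2/m+m\kappa_m)h\le m^2h$ of the tangent at $Q$. So either the algorithm stops or the new frame is good. In the latter case, consider the arc between $Q$ and the point of $\mathscr C$ with new abscissa 0. It has length at most $2h^2$, and lies within $(1-1/m+3m^2h)h^2\le h^2$ of the new origin. In particular $|g(0)|\le1$ in the new frame. If the next step is also correct, the segment joining the two polygons is therefore within $h^2$ of $\mathscr C$.

Each correct step advances at least $mh-2h^2$ along $\mathscr C$. At most $2l/(mh)$ steps can thus be made with all their predecessors correct. If all steps are correct, the final $Q$ is within $4mh$ of the right side, and so within arc length $4mh/\rho\le h^{1/2}$ of $c(l)$. The first step begins within arc length $h^{1/2}$ of $c(0)$. Hence $\widehat{\mathscr C}$ is accurate.

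*Supply of design points.* A bisection has at most $12\log m$ rounds, and $\widehat K_\pm\ge\delta$. Adding over the five stages shows that a step reads at most $m^4L$ responses. While steps remain correct, the arcs in the boxes of nonconsecutive steps are at least $\rho h$ apart, so those boxes are disjoint. At most $2m^4L$ responses have therefore been read in the current box by the end of a step. By $(\mathrm C_{\rm des})$, the run is not abandoned.

*Calibration.* From now on we condition on the past at the start of a step whose predecessors are all correct. Put

$$K^{(m)}_\pm(z)=\max_{\phi\in\Phi_m}\Big\{\int\phi\,dF_\pm(z)-\log\int e^\phi\,dF_\mp(z)\Big\}.$$

The Donsker–Varadhan formula [Dupuis and Ellis (1997), Lemma 1.4.3] states that the supremum of the expression in braces over all bounded continuous $\phi$ is $K_\pm(z)$, whether finite or not. Every such $\phi$ is a bounded pointwise limit of members of $\bigcup_m\Phi_m$. So the continuous functions $K_\pm^{(m)}$ increase to $K_\pm$.

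On the compact set where $\beta\{F_+(z),F_-(z)\}\ge\rho$, both limits are positive. Hence there is $K_0>0$ such that $K_\pm^{(m)}\ge2K_0$ on this set for all large $m$.

Let $\mathscr E$ be the event that, for both signs, all $\phi\in\Phi_m$ and all $z$ in the box,

$$\Big|\widehat E_\pm\phi-\int\phi\,dF_\pm(z)\Big|\le\delta,\qquad\Big|\log\widehat E_\pm e^\phi-\log\int e^\phi\,dF_\pm(z)\Big|\le\delta .$$

Both $\phi$ and $e^\phi$ have range of length at most $\log m$, and $e^\phi\ge1/\log m$. By $(\mathrm C_{\rm rs})$ their integrals vary over the box by at most $\delta/(2\log m)$. So $\mathscr E$ holds if each of at most $4m$ sample averages is within $\delta/(2\log m)$ of its mean. Therefore

$$P(\mathscr E^c)\le8m\exp\{-m^{1/4}L/(2\log^4m)\}\le e^{-L}. \tag{4.4}$$

On $\mathscr E$ we have $\widehat D_\pm-3\delta\ge2K_0-5\delta\ge K_0>\delta$. Consequently, for all $z$ in the box,

$$\widehat K_\pm\ge\max\{K_0,\ K_\pm^{(m)}(z)-5\delta\}, \tag{4.5}$$

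$$\int\psi_\pm\,dF_\pm(z)\ge\widehat K_\pm+\delta,\qquad\int e^{\psi_\pm}\,dF_\mp(z)\le1. \tag{4.6}$$

*Bisection.* Work on $\mathscr E$. By (4.6) and Jensen's inequality, $\psi_+$ has mean at least $\widehat K_+$ above the graph and at most 0 below it. At a probe covered by (4.3), the wrong half is kept with probability at most $\exp\{-nK_0^2/(2\log^2m)\}$. If this never happens, $g(x)$ stays within $m^{-3}$ of the current interval. A bisection of size $n$ therefore errs by more than $2m^{-3}$ with probability at most

$$12(\log m)\exp\{-nK_0^2/(2\log^2m)\}. \tag{4.7}$$

For $n=n_0$, the sum of (4.7) over all nodes is at most $e^{-L}$.

*Verification.* Work on $\mathscr E$ and condition on stages (a)–(c). By (4.2), the vector $G^0=(g(x_j))$ is a candidate. If it survives and all probes pass, the step is correct, because the weights are sufficient.

Suppose it does not survive. By (4.3), each term $w_j^\pm$ counted in $W(G^0)$ belongs to a probe lying in $\mathscr R_\mp$. By (4.6) and Markov's inequality, that probe passes with probability at most $\exp(-w_j^\pm L)$. All probes thus pass with probability at most $\exp\{-LW(G^0)\}\le e^{-L}$.

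Together with (4.4) and (4.7), this shows that the step is incorrect with probability at most $3e^{-L}$. Hence

$$P(\text{some step is incorrect})\le3e^{-L}\cdot2l/(mh)=6l\alpha/m. \tag{4.8}$$

Since $l\le\operatorname{diam}(\mathscr R)/\rho$, this is at most $\alpha$. The bound on $N$ is the product of the number of steps and $m^4L$. The value of $\kappa$ in stage (c) was used only to ensure that $G^0$ is a candidate, so it may be increased. ∎

### 4.4. Proof of part (ii)

Here $C$ denotes constants that do not depend on $h$, $m$ or the integer $R$ introduced below. By (4.8), all steps are correct with probability tending to 1. We consider only steps whose predecessors are correct, of which there are at most $C/(mh)$.

*Reduction to prices.* Call a step *regular* if $\mathscr E$ holds, all probes in stage (d) pass, and

$$|p_j-g(x_j)|\le2m^{-3}\quad\text{for all }j. \tag{4.9}$$

Under (4.9), the probe at $(x_j,p_j\pm\gamma)$ lies in $\mathscr R_\pm$. It passes if the average of $\psi_\pm$ is at least $\widehat K_\pm$. On $\mathscr E$, by (4.6), it therefore fails with probability at most $\exp(-2m\delta^2/\log^2m)$.

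With (4.4) and (4.7), this shows that a step is irregular with conditional probability at most $m^{-5}$. The expected number of responses read in irregular steps is at most $Cm^{-2}L/h$. A regular step reads at most $L$ times the price (2.2), plus $3m^{1/2}L$. Hence

$$N\le L\sum_{\text{regular steps}}(\text{price})+o_p(L/h). \tag{4.10}$$

*Blocks.* Fix an integer $R\ge1$. Divide $[0,m]$ into full blocks of length $R$ and at most one shorter block. Define candidates and sufficient weights for a block by using only its nodes. Adding sufficient weights for the blocks, and truncating at 1, gives sufficient weights for the step. The price of a step is thus at most the sum of the least prices of its blocks.

Under (4.5), every block has least price at most $CR$. To see this, put both weights equal to 1 at the end nodes and at $O(R)$ further nodes, with gaps at most $\kappa_m^{-1/2}$. Two survivors then differ by at most $4\gamma+1/4$.

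The *trimmed arc* of a full block is the open arc of $\mathscr C_h$ over it, shortened by $2h^2$ at each end. The trimmed arcs arising in a run are disjoint, and have length at least $Rh-4h^2$.

Let $B_h(s)$ be the supremum of the least price of a full block whose trimmed arc contains $c_h(s)$. The supremum is over all good frames, all numbers $\widehat K_\pm$ satisfying (4.5) and all pilots satisfying (4.9); an empty supremum is zero. The function $B_h$ is nonrandom and bounded by $CR$. It is lower semicontinuous, being a supremum of multiples of indicators of open intervals. We have

$$\sum_{\text{regular steps}}(\text{price})\le\frac1{Rh-4h^2}\int B_h(s)\,ds+\frac{CR}{mh}. \tag{4.11}$$

Extend $k_h$ and $k$ by zero, and put

$$d_h(s)=h^{-1}\int_{|r-s|\le2Rh}|k_h(r)-k(s)|\,dr .$$

Since $k_h\to k$ in $L^1$ and translation is continuous in $L^1$, we have $\int d_h\to0$. Every sequence of values $h\to0$ therefore has a subsequence along which $d_h\to0$ almost everywhere. It suffices to argue along such a subsequence.

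*The price of a block.* Fix $s\in(0,l)$ with $d_h(s)\to0$. Write $a=\kappa+k(s)$, $b=\kappa-k(s)$ and $q=q(s)$. We claim that

$$\limsup B_h(s)\le R\,\Gamma(a,b,q)+C. \tag{4.12}$$

Take any sequence of blocks, pilots and numbers $\widehat K_\pm$ allowed in the definition of $B_h(s)$, and translate each block to $[0,R]$. By (4.2), (4.5) and the monotone convergence of the continuous functions $K_\pm^{(m)}$,

$$\int_0^R|g''(x)-k(s)|\,dx\to0,\qquad\limsup1/\widehat K_\pm\le q_\pm. \tag{4.13}$$

Fix $t>1$. By Lemma 1 there is a certificate $\mu$ for $\mathscr U_R(ta,tb)$ of price at most $Rt^{1/2}\Gamma(a,b,q)+1$. Put both weights equal to 1 at the first two and last two nodes. Elsewhere put

$$w_j^\pm=\min\{1,\ t\mu_\pm[x_j,x_{j+1})\}.$$

The upper limit of the price of these weights is at most $t\{Rt^{1/2}\Gamma(a,b,q)+1\}+8/K_0$. If they are eventually sufficient, (4.12) follows on letting $t\downarrow1$.

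Suppose not. Along a subsequence there are survivors $G$ and $G'$ that differ somewhere by more than $2-2/m$. Let $u_h$ interpolate the values $G_j-g(x_j)$ linearly. By survival and (4.9), its values at the first two and last two nodes are $O(m^{-2})$. Its first and last slopes are thus $O(m^{-1})$, and successive slopes differ by at most $2\kappa_m/m$.

By the Arzelà–Ascoli theorem, along a further subsequence $u_h$ and its slopes converge uniformly to a function $u$ and its derivative. Both $u$ and $u'$ vanish at 0 and $R$. Between points $x<y$, the slope of the interpolant of $G$ changes by at most $\kappa(y-x)+o(1)$ in absolute value. By (4.13), that of $g$ changes by $k(s)(y-x)+o(1)$. Hence $u$, extended by zero, is in $\mathscr U_R(a,b)$.

If $u(x)>0$ and $x_j\le x<x_{j+1}$, then eventually $G_j\ge p_j+2\gamma$. The analogous statement holds if $u(x)<0$. Because $W(G)<1$, each weight counted in $W(G)$ is less than 1, and so equals $t\mu_\pm[x_j,x_{j+1})$. Fatou's lemma now gives

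$$t\langle\mu,u\rangle\le\liminf W(G)\le1 .$$

In the same way $G'$ yields a limit $v$, and $\sup|u-v|\ge2$. Then $tu$ and $tv$ belong to $\mathscr U_R(ta,tb)$, both have $\langle\mu,\cdot\rangle\le1/t<1$, and they are at least $2t$ apart. This contradicts the choice of $\mu$, and proves (4.12).

Since $B_h\le CR$, the reverse Fatou lemma gives $\limsup\int B_h\le RJ+C$. By (4.10) and (4.11),

$$N\le\{J+C/R+o_p(1)\}L/h .$$

As $R$ is arbitrary, part (ii) follows. ∎

### 4.5. Proof of part (iii)

We may assume $J>0$. Fix $t>1$ with $J/t^6>J-\eta$.

*The prior.* By Lemma 1, the integrand of (3.1) is continuous where $|k|<\kappa$, and vanishes elsewhere. We can therefore choose finitely many disjoint closed arcs $A_i$ in the interior of $\mathscr C$, and positive numbers $a_i,b_i,q_{i\pm}$, such that on $A_i$,

$$\kappa+k>a_i/t,\qquad\kappa-k>b_i/t,\qquad K_\pm<t^{1/2}/q_{i\pm}, \tag{4.14}$$

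and such that $\sum_i\operatorname{length}(A_i)\,\Gamma(a_i,b_i,q_i)>J/t$. Lemma 2 supplies a length $S$ and a family $\mathscr A$ for each arc.

Along each arc place frames with origin on $\mathscr C$ and tangential direction, at spacing $Sh+h^{3/2}$ in arc length. Give each frame the box $[0,S]\times[-3\kappa S^2,3\kappa S^2]$, and keep the boxes whose portion of $\mathscr C$ lies in the arc. In each box $\mathscr C$ is a graph $y=g(x)$, with $g''=k+O(h^2)$. The portions are at least $\rho h^{3/2}/2$ apart, and each box is within $O(h^2)$ of its portion. So for small $h$ the boxes are disjoint and lie in $\mathscr R$.

Index the boxes by $j$, and let $S_j,\mathscr A_j,q_j,\Gamma_j$ be the quantities attached to box $j$. There are $O(h^{-1})$ boxes, and for small $h$,

$$\sum_jS_j\Gamma_j\ge J/(th). \tag{4.15}$$

Put $\pi=1/\log(1/h)$, so that $\pi\ge1/L$. Independently in each box, let $u_j=0$ with probability $1-\pi$. Otherwise choose $\lambda$ uniformly from $\mathscr A_j$ and draw $u_j$ from $\lambda$. Replace $g$ by $g+u_j$. This defines $\Pi_h$, which does not depend on $\alpha$.

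By (4.14), $|g''+u_j''|\le\kappa$ for small $h$, so the new curve obeys the curvature bound. The perturbation changes $c$ by $O(h^2)$ and $c'$ by $O(h)$, and vanishes near the ends. Thus the new curve is in $\Sigma(\kappa,\rho/2)$. The perturbed portions have total length $O_p(\pi)$, and the arc-length parameter changes by $o(1)$. Since $k$ is continuous, the new curve converges to $\mathscr C$ in probability.

*The posterior.* Let $z_r$ be the $r$th site, and let $\sigma_r\in\{+,-\}$ be its side relative to the unperturbed curve. For a site in a box, let $\xi_r$ be the logarithm of $dF_{\sigma_r}(z_r)/dF_{-\sigma_r}(z_r)$, evaluated at the response. Put

$$\Lambda_j(u)=\sum_{r:\,z_r\in\text{box }j}I(\text{the perturbation }u\text{ changes the side of }z_r)\,\xi_r .$$

The sampling and stopping rules cancel from likelihood ratios. The likelihood of $(u_j)$, relative to $\mathscr C$, is therefore $\prod_j\exp\{-\Lambda_j(u_j)\}$. So the $u_j$ are independent under the posterior. The posterior density of $u_j$ with respect to its prior is $\exp\{-\Lambda_j(u)\}/M_j$, where $M_j$ is the prior mean of the numerator.

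*Typical boxes.* For $\lambda\in\mathscr A_j$, let $\omega_\lambda(z)$ be the $\lambda$-probability that $u$ changes the side of $z$. Call box $j$ *typical* if $M_j\le L$ and, for every $\lambda\in\mathscr A_j$, the partial sums of

$$\omega_\lambda(z_r)\{\xi_r-K_{\sigma_r}(z_r)\}$$

over the first $\lfloor LS_j\Gamma_j\rfloor$ sites in the box never exceed $L^{2/3}$.

Condition on any fault line with $u_j=0$. As responses accumulate, $M_j$ is a nonnegative martingale with mean 1. The partial sums form a martingale with variance $O(L)$, by $(\mathrm C_{\rm lr})$. By Doob's maximal inequalities, the box is atypical with conditional probability $O(L^{-1/3})$. Unconditionally the probability is at most $\pi+O(L^{-1/3})$. Hence there are $o_p(h^{-1})$ atypical boxes.

*Cheap boxes.* Let $N_j$ be the number of responses read in box $j$, and call the box *cheap* if $N_j\le LS_j\Gamma_j/t^4$. Each of these thresholds is $O(L)$, and by (4.15) their sum is at least $JL/(t^5h)$. So there is $C_1>0$ such that

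$$N\le JL/(t^6h)\quad\text{implies that at least }2C_1/h\text{ boxes are cheap}. \tag{4.16}$$

Suppose box $j$ is cheap and typical. Let $\mu_\pm$ put mass $1/(q_{j\pm}L)$ at the abscissa of each site in the box with $\sigma_r=\pm$. The price of $\mu$ is $N_j/L$, so Lemma 2 gives two distributions $\lambda_1,\lambda_2\in\mathscr A_j$.

A site on the side $\pm$ can change sides only if $\pm u>0$ at its abscissa. For small $h$, the last inequality in (4.14) holds throughout the box. Hence, for $\lambda=\lambda_1$ or $\lambda_2$,

$$\int\Lambda_j\,d\lambda=\sum_{r:\,z_r\in\text{box }j}\omega_\lambda(z_r)\xi_r\le t^{1/2}L\int\langle\mu,u\rangle\,\lambda(du)+L^{2/3}\le t^{-1/2}L+L^{2/3}.$$

By Jensen's inequality, the posterior probability of the support of $\lambda$ is at least

$$\frac{\pi}{|\mathscr A_j|L}\exp\big(-t^{-1/2}L-L^{2/3}\big)\ge\zeta,\qquad\text{where }\zeta=\exp(-t^{-1/3}L), \tag{4.17}$$

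for all small $h$.

*Conclusion.* No estimate is accurate for two fault lines whose perturbations in box $j$ come from the supports of $\lambda_1$ and $\lambda_2$, respectively. If one were, every point of the first line in that box would be within $2h^2$ of the second line. But in unscaled coordinates the two graphs have slopes $O(h)$ and are somewhere at least $(1+t)h^2$ apart vertically. The distance there is at least $\{1+t-o(1)\}h^2>2h^2$.

Given the data and the estimate, each cheap typical box therefore has a set of values of $u_j$, of posterior probability at least $\zeta$, on which the estimate is inaccurate whatever happens in the other boxes.

Let $\mathscr F$ be the event that at least $C_1/h$ boxes are cheap and typical. It is determined by the data. By posterior independence,

$$\alpha\ge P(\mathscr F)\{1-(1-\zeta)^{C_1/h}\}\ge\tfrac12P(\mathscr F)\min(1,\ C_1\zeta/h).$$

Now $\alpha\to0$, and $\zeta/(\alpha h)=\exp\{(1-t^{-1/3})L\}\to\infty$. Hence $P(\mathscr F)\to0$. Together with (4.16) and the bound on the number of atypical boxes, this proves (3.2).

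For the last assertion, note that the conditional probability of the event in (3.2), given the fault line, tends to zero in $\Pi_h$-probability. The fault line also converges to $\mathscr C$ in probability. We can therefore choose nonrandom $\mathscr C_h$ along which both limits hold. ∎

### 4.6. Proofs of the corollaries

In Corollary 1 we have $h\ge\nu^{-1/3}$, $L\le3\log\nu$ and $m\le\log\log\nu$ for large $\nu$. We first verify $(\mathrm C_{\rm des})$.

In the Poisson case, round centers and orientations to grids of mesh $\nu^{-2}$. Every rectangle in $(\mathrm C_{\rm des})$ then contains one of $O(\nu^6)$ fixed rectangles in $\mathscr R$ with half its side lengths. The number of points in each is Poisson with mean $M=\nu h^3m^{-12}/4$, and is less than $M/2$ with probability at most $e^{-M/8}$. If $\nu h^3\ge Cm^{17}\log\nu$ with $C$ large, $(\mathrm C_{\rm des})$ therefore fails with probability $O(\nu^{-2})$.

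In the lattice case there is $C_2$ such that every open square of side $C_2\nu^{-1/2}$, in any orientation, contains a lattice point. If $\nu h^4\ge C_2^2m^{12}$, each rectangle in $(\mathrm C_{\rm des})$ contains at least a constant multiple of $\nu h^3m^{-12}$ disjoint such squares. This is at least a constant multiple of $\nu^{1/4}m^{-3}$, and so exceeds $m^5L$ for large $\nu$.

These requirements on $h$ hold in case (a) if $m$ grows slowly enough, and in case (b) if $C$ is large enough. Corollary 1 now follows from parts (i) and (ii) and the Borel–Cantelli lemma.

In Corollary 2, $h^{-1}\log(1/h)\sim n/(\tau J)$. If $\tau>1$, run the tracker on a lattice fine enough for $(\mathrm C_{\rm des})$, with $\alpha=1/\log n$ and $m=\lfloor\log\log(1/h)\rfloor$, and halt it if the budget is exhausted. Since $L\sim\log(1/h)$, parts (i) and (ii), with $\rho/2$ in place of $\rho$, give the claim.

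If $\tau<1$, take $\eta=(1-\tau)J/2$ in part (iii), and supply the start $(c(h),c'(h))$. This start is valid for every line drawn from $\Pi_h$. A procedure with the stated property would have failure probability at most some $\alpha(h)\to0$ under $\Pi_h$. But $N\le n\le(J-\eta)L/h$ for large $n$, because $L\ge\log(1/h)$. This contradicts (3.2). ∎
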